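\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Pseudo-Panel Event Studies without Conditional Independence:\\ Exact Conditions for Identification under Selection on Unobservables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-panel event studies replace the missing pre-treatment outcomes of the treated with those of matched untreated individuals. Kim (2026) justifies this design under parallel trends, no anticipation and a conditional independence assumption that excludes selection on unobservables. This paper shows that treatment effects remain point identified when selection is present. If each treatment cohort has its own unobserved intercept, of any sign and size, four cross-sections and three covariate cells are necessary and generically sufficient to identify every cohort-time effect. More generally, I let the unobserved gaps between cohorts vary with the covariates in any given linear space, and determine exactly through which date the effects are generically identified. Kim's theorem is the case of the zero space. Treatment effects are unrestricted throughout. I also give an asymptotically normal estimator, and sharp bounds that cover time-varying and unrestricted selection.
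\end{abstract}

\section{Introduction}

Estimates of the child penalty, such as those of Kleven, Landais and S{\o}gaard (2019), track the same people through the birth of their first child. A repeated cross-section does not permit this. It records when parents had their first child, but not which childless respondents are about to have one. The pseudo-panel design of Kleven (2026) and Kleven, Landais and Leite-Mariante (2025) fills the gap with childless respondents, called donors, who share the parents' observed characteristics. Kim (2026, Theorem~1) proves that it identifies the average treatment effect on the treated (ATT) under three assumptions. Two of them, parallel trends and no anticipation, are also used with panel data. The third, conditional independence, says that within a covariate cell the mean outcome of the childless is unrelated to their future fertility. Kim stresses that this is restrictive, reports evidence consistent with its failure when the event is marriage, and leaves bounds under its relaxation as an open problem.

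This paper shows that conditional independence can be relaxed substantially without giving up point identification. I allow first-birth cohorts to differ in unobserved ways within covariate cells. The gaps between cohorts are constant over time and, as functions of the covariates, belong to a linear space $W$ chosen by the researcher. Their signs and sizes are unknown. Conditional independence corresponds to $W=\{0\}$, so my assumptions on outcomes are implied by Kim's.

Identification comes from the depletion of the donor pool. Each year one cohort has children and leaves the pool. If that cohort is selected, the donor mean moves, and it moves most in cells with a high birth hazard. Later cohorts are spread differently over the cells, so their imputed pre-birth trends diverge. Their true trends are parallel by assumption. The divergence therefore measures selection, and it yields a linear system for the unobserved gaps. Theorem~\ref{thm:id} gives the corrected formula for the ATT and a rank condition that is necessary and sufficient for identification.

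The main result, Theorem~\ref{thm:generic}, determines when this condition holds. It covers every space $W$, every number $T$ of cross-sections and every number $K$ of cells, for almost every joint distribution of cohorts and covariates. With cohort intercepts, all effects are identified if and only if $T\ge4$ and $K\ge3$. If $W$ has dimension $r\ge1$, all effects are identified if and only if $T\ge2r+2$, $K\ge3$, and every $i$-dimensional subspace of $W$ involves at least $i(i+3)/2$ cells. The last requirement is not visible from a count of all equations and unknowns. If the final $r$ dates are given up, any space with $r\le K-2$ is allowed once $T\ge2r+2$. Two linear restrictions per cohort then do the work of the $K$ imposed by conditional independence.

With no restriction on the gaps, point identification fails. For this case, and for gaps that drift over time, I characterize the sharp identified set. This supplies the sensitivity analysis that Kim proposes.

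The closest earlier idea is that of Botosaru and Gutierrez (2018), who identify a difference-in-differences effect when treatment status is recorded in only one period. They use a proxy that predicts treatment and is excluded from mean outcome changes given treatment status. Variation in treatment rates across groups also underlies Deaton (1985), Moffitt (1993) and de~Chaisemartin and D'Haultf{\oe}uille (2018). I use such variation as well, but only among the not yet treated, so treatment effects may depend on the covariates in any way. Callaway and Tsyawo (2023) draw moment conditions from not-yet-treated cohorts in panels, where those cohorts are observed separately. Fan and Manzanares (2017) bound the ATT in two cross-sections when treatment status is missing in the first. My bounds build on the mixture results of Horowitz and Manski (1995), Cross and Manski (2002) and Molinari and Peski (2006). Leventer (2026) studies child penalties in panels when parallel trends fails, whereas I maintain that assumption. To my knowledge, no earlier work characterizes identification in the pseudo-panel design under selection on unobservables.

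Section~\ref{sec:id} states the identification results and Section~\ref{sec:est} treats estimation. Section~\ref{sec:ext} covers stratified trends and sharp bounds. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} closes with limitations. All proofs are in the Supplementary Appendix.

\section{Framework and Identification}\label{sec:id}

The setting is that of Kim (2026), with gender held fixed. Let $F$ be the year of first birth, with $F=\infty$ for never-parents. At dates $t=1,\dots,T$ the potential outcomes $Y_t(f)$ are real and integrable, and the realized outcome is $Y_t=Y_t(F)$. The fixed covariate $X$ takes values in a set $\X$ of $K<\infty$ cells. The target is
\[
\ATT(f,t)=\E[Y_t(f)-Y_t(\infty)\mid F=f],\qquad 2\le f\le t\le T.
\]
All cross-sections come from one population, and wave $s$ reveals the distribution of $(Y_s,X,\min\{F,s+1\})$. Put $G=\min\{F,T+1\}$, so that everyone still childless at $T$ forms a single cohort $T+1$. Cohorts $2,\dots,T+1$ have positive probability. The last wave identifies the \emph{table}
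\[
q_f(x)=\Pr(G=f,X=x),\qquad f=2,\dots,T+1,\quad x\in\X.
\]
The mass of the donor pool at date $s$ is $S_s=\sum_{f>s}q_f$. Functions on $\X$ are treated as vectors and multiplied pointwise. Write $\av{g}_f=\E[g(X)\mid G=f]$ and $\av{g}_{>t}=\E[g(X)\mid G>t]$. For $s<f$, define
\[
m_s(x)=\E[Y_s\mid G>s,X=x],\qquad \mu_{f,s}(x)=\E[Y_s\mid G=f,X=x].
\]
The donor mean $m_s$ is observed, while its components $\mu_{f,s}$ generally are not. Values on empty cells receive zero weight below and may be set arbitrarily.

\begin{assumption}[Parallel Trends]\label{a:pt}
For each $s=2,\dots,T$, the mean $\E[Y_s(\infty)-Y_{s-1}(\infty)\mid G=f]$ is the same for $f=2,\dots,T+1$.
\end{assumption}

\begin{assumption}[No Anticipation in Cohort Means]\label{a:na}
$\E[Y_s-Y_s(\infty)\mid G=f]=0$ for $s<f$.
\end{assumption}

\begin{assumption}[Stable Selection]\label{a:ss}
For a given linear space $W\subseteq\R^\X$, there are unknown $b_1,\dots,b_T\in\R^\X$ and $a_2,\dots,a_{T+1}\in W$ such that
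\[
\mu_{f,s}(x)=b_s(x)+a_f(x)\qquad\text{whenever } s<f \text{ and } q_f(x)>0.
\]
\end{assumption}

Kim's Assumptions 1--3 imply these with $W=\{0\}$, and hence with every $W$. So does the weaker variant based on Kleven's matching condition (Kim, 2026, footnote~5). When $W$ consists of the constants, each cohort has its own unobserved intercept. Larger spaces add cohort-specific slopes. In the additive model that Kim uses to illustrate selection bias, $a_f(x)-a_{T+1}(x)$ is the gap in mean individual fixed effects between cohorts $f$ and $T+1$ in cell $x$. It is automatically constant over time there.

Kim's identification formula is $\ATT(f,t)=\PP(f,t)$, where
\[
\PP(f,t)=\E[Y_t\mid F=f]-\E[Y_t\mid F>t]-\av{m_{f-1}}_f+\av{m_{f-1}}_{>t}.
\]
To correct it, take $a=(a_2,\dots,a_{T+1})\in W^T$. Its average over the donor pool, and the fall in that average when cohort $s$ leaves, are
\[
\bar a_s=\frac{\sum_{f>s}q_fa_f}{S_s},\qquad n_s(a)=\bar a_{s-1}-\bar a_s.
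\]
Define a vector $y$ and linear maps $M$ and $L_{f,t}$ on $W^T$ by
\begin{align*}
y_{f,s}&=\av{m_s-m_{s-1}}_{T+1}-\av{m_s-m_{s-1}}_f, &&2\le s<f\le T,\\
(Ma)_{f,s}&=\av{n_s(a)}_f-\av{n_s(a)}_{T+1}, &&2\le s<f\le T,\\
L_{f,t}\,a&=\av{a_f-\bar a_{f-1}}_f-\av{\bar a_t-\bar a_{f-1}}_{>t}, &&2\le f\le t\le T.
\end{align*}
The vector $y$ lists the differences between cohorts in imputed pre-birth trends. The two maps depend only on $W$ and the table. Fix a basis of $W$, and let $M^+$ be the Moore--Penrose inverse of $M$.

An effect is \emph{identified} at a population if it has the same value in every population that satisfies the assumptions and generates the same waves. To state a converse, I must set aside a boundary case. Let $Q_s(\cdot\mid x)$ be the quantile function of $Y_s$ given $G>s$ and $X=x$. For $J\subseteq\{s+1,\dots,T+1\}$ and $q_J=\sum_{f\in J}q_f$, every population satisfies the trimming bound
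\begin{equation}\label{eq:trim}
\sum_{f\in J}q_f(x)\mu_{f,s}(x)\le S_s(x)\int_{1-q_J(x)/S_s(x)}^1Q_s(u\mid x)\,du\qquad\text{if }S_s(x)>0.
\end{equation}
Equality means that the cohorts in $J$ occupy the very top of the donors' outcome distribution. Call a population \emph{interior} if \eqref{eq:trim} is strict whenever $0<q_J(x)<S_s(x)$. This holds, for example, if the cohorts in each donor cell share an outcome support with at least two points.

\begin{theorem}[Identification of ATT under Selection]\label{thm:id}
Under Assumptions~\ref{a:pt}--\ref{a:ss}, $Ma=y$ and $\ATT(f,t)=\PP(f,t)-L_{f,t}\,a$. If
\begin{equation}\label{eq:rank}
\ker M\subseteq\ker L_{f,t},
\end{equation}
then $\ATT(f,t)$ is identified, and
\begin{equation}\label{eq:formula}
\ATT(f,t)=\PP(f,t)-L_{f,t}M^+y.
\end{equation}
If \eqref{eq:rank} fails, $\ATT(f,t)$ is not identified at any interior population.
\end{theorem}

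For $W=\{0\}$, condition \eqref{eq:rank} holds at every table and \eqref{eq:formula} is Kim's Theorem~1.\footnote{The proof of \eqref{eq:formula} does not use the finiteness of $\X$, provided that $W$ is a finite-dimensional space of integrable functions.} In that case $y=0$, so Kim's assumptions have testable implications. A larger $W$ spends these implications on identifying selection.

Condition \eqref{eq:rank} involves no outcomes and can be checked from the table. The next theorem says when it holds. For a set of cells $B\subseteq\X$, let $i(B)$ be the dimension of the space of functions in $W$ that vanish outside $B$. Define the \emph{deficiency} of $W$ as
\begin{equation}\label{eq:def}
\Lambda=\max_{B\subseteq\X}\Big\{\frac{i(B)\,(i(B)+3)}{2}-|B|\Big\},
\end{equation}
and let $\iota$ be the smallest value of $i(B)$ among the maximizers. The empty set shows that $\Lambda\ge0$, and $\iota=0$ exactly when $\Lambda=0$. A property holds \emph{generically} if it holds for Lebesgue-almost every table with positive entries.

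\begin{theorem}[Exact Conditions for Generic Identification]\label{thm:generic}
Let $r=\dim W\le K-1$ and $2\le H\le T$. Generically, \eqref{eq:rank} holds for all $2\le f\le t\le H$ if and only if
\[
\textup{(i)}\ \ T\ge r+2,\qquad
\textup{(ii)}\ \ \sum_{j=1}^{T-2}\min\{j,K-1\}\ge r(T-1)-\Lambda,\qquad
\textup{(iii)}\ \ H\le T-\iota.
\]
If \textup{(i)} or \textup{(ii)} fails, \eqref{eq:rank} generically fails at $f=t=2$. If both hold and $\iota\ge1$, it generically fails at $f=t=T-\iota+1$. In the remaining case $r=K$, it fails for every $(f,t)$ at every positive table.
\end{theorem}

The left side of (ii) counts the nonredundant restrictions on pre-birth trends, and $r(T-1)$ counts the unknown gaps. Of these unknowns, $\Lambda$ directions are never recovered. They redistribute outcomes among the last cohorts in a way that cancels in all earlier donor pools. They are therefore subtracted in (ii), and they cause the loss of the last $\iota$ dates in (iii).

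\begin{corollary}[Leading Cases]\label{cor:cases}
Under Assumptions~\ref{a:pt}--\ref{a:ss} the following hold generically, with necessity understood at interior populations.
\begin{enumerate}
\item[\textup{(a)}] If $W$ consists of the constants, all effects are identified if and only if $T\ge4$ and $K\ge3$.
\item[\textup{(b)}] If $r\ge1$, all effects are identified if and only if $T\ge2r+2$, $K\ge3$ and $\Lambda=0$.
\item[\textup{(c)}] If $r\le K-2$ and $T\ge2r+2$, all effects with $t\le T-r$ are identified, whatever $W$ is.
\end{enumerate}
\end{corollary}

\begin{remark}[Counting equations is not enough]
Give each cohort an intercept and a slope in a scalar covariate with $K$ distinct values, so that $r=2$. Then all effects are generically identified exactly when $T\ge6$ and $K\ge5$. With $K=4$ and $T\ge7$ there are at least as many restrictions as unknowns. Yet $\Lambda=1$ and $\iota=2$, so $\ATT(T-1,T-1)$ is unidentified however long the survey runs. All effects through date $T-2$ are identified.
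\end{remark}

\section{Estimation}\label{sec:est}

Formula \eqref{eq:formula} is a function of cell counts and cell means, so the cluster-level delta method in Kim (2026, Proposition~2) carries over. For sampling cluster $\ell=1,\dots,N$, let $Z_\ell$ collect its counts and outcome sums by wave, covariate cell and recorded birth status. Put $\hat\eta=N^{-1}\sum_\ell Z_\ell$ and $\eta=\E[Z_\ell]$. Estimate the table by the frequencies in wave $T$ and each outcome mean by its sample analogue. Substituting into \eqref{eq:formula} gives an estimator $\Phi(\hat\eta)$.

\begin{assumption}[Sampling]\label{a:samp}
The $Z_\ell$ are i.i.d.\ with finite covariance matrix $\Sigma$. Each wave has a positive expected count, and the frequencies and means computed from $\eta$ equal their population values. The table is positive, and the rank of $M$ is constant in a neighborhood of it.
\end{assumption}

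The last condition holds wherever the rank is maximal, and hence generically.

\begin{prop}[Asymptotic Normality]\label{prop:clt}
Under Assumptions~\ref{a:pt}--\ref{a:samp} and \eqref{eq:rank},
\[
\sqrt N\{\Phi(\hat\eta)-\ATT(f,t)\}\xrightarrow{d}\mathcal N\big(0,\,D\Phi(\eta)\,\Sigma\,D\Phi(\eta)'\big).
\]
Replacing $\eta$ and $\Sigma$ by their sample analogues estimates the variance consistently.
\end{prop}

This is a pointwise result. The correction is noisy when birth hazards vary little across cells, and the normal approximation may then be poor.

\section{Extensions}\label{sec:ext}

\subsection{Stratified Trends and Empty Cells}

First-birth cohorts differ in age, so one may prefer to impose parallel trends only among people born in the same year. Some combinations of cohort and covariates may also be impossible. Both features can be accommodated. Let $z(X)$ be a stratum, such as own year of birth.

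\begin{prop}[Unrestricted Selection across Strata]\label{prop:strata}
Let $T\ge4$, and let Assumptions~\ref{a:pt} and~\ref{a:na} hold conditional on $z(X)$. Let Assumption~\ref{a:ss} hold with $W$ the space of all functions of $z(x)$. Fix a pattern of zeros in the table such that every stratum has at least three cells with no zero entry. For almost every table with that pattern, all effects are identified.
\end{prop}

\subsection{Sharp Bounds and Sensitivity Analysis}

For $\Gamma\in[0,\infty]$, weaken Assumption~\ref{a:ss} to the existence of $b_s\in\R^\X$ and $a_f\in W$ with
\begin{equation}\label{eq:gamma}
|\mu_{f,s}(x)-b_s(x)-a_f(x)|\le\Gamma\qquad\text{whenever }s<f\text{ and }q_f(x)>0.
\end{equation}
With $W=\{0\}$, the parameter $\Gamma$ bounds the departure from conditional independence. With $\Gamma=\infty$, selection is unrestricted. Let $\mathcal M$ be the set of arrays $\mu$, indexed by $s<f$ and $q_f(x)>0$, that satisfy \eqref{eq:trim}, \eqref{eq:gamma} and
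\begin{align}
\textstyle\sum_{f>s}q_f\mu_{f,s}&=S_sm_s, &&1\le s\le T,\label{eq:add}\\
\av{\mu_{f,s}-\mu_{f,s-1}}_f&=\av{\mu_{T+1,s}-\mu_{T+1,s-1}}_{T+1}, &&2\le s<f\le T.\label{eq:pre}
\end{align}
Define
\begin{equation}\label{eq:did}
\theta_{f,t}(\mu)=\E[Y_t\mid F=f]-\E[Y_t\mid F>t]-\av{\mu_{f,f-1}}_f+\sum_{k>t}\Pr(G=k\mid G>t)\av{\mu_{k,f-1}}_k.
\end{equation}

\begin{prop}[Sharp Identified Set]\label{prop:sharp}
Under Assumptions~\ref{a:pt}, \ref{a:na} and \eqref{eq:gamma}, the identified set for the array of all effects is $\theta(\mathcal M)$. It is a bounded polytope, even if $\Gamma=\infty$ and the outcome is unbounded.
\end{prop}

Sharp bounds on any weighted average of effects are thus the values of two linear programs. For a binary outcome such as employment, \eqref{eq:trim} reduces, given \eqref{eq:add}, to $0\le\mu_{f,s}(x)\le1$.\footnote{The range of post-birth counterfactual outcomes is unrestricted in this paper. If they too must be binary, add the constraints $0\le\E[Y_t\mid F=f]-\theta_{f,t}(\mu)\le1$. The proof goes through with Bernoulli counterfactuals that have these means.}

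\section{Numerical Illustration}\label{sec:ex}

Take $T=4$, $K=3$ and cohort intercepts, normalized by $a_5=0$. Let
\[
q_2=\tfrac1{18}(4,1,1),\quad q_3=\tfrac1{18}(1,1,2),\quad q_4=\tfrac1{18}(1,2,1),\quad q_5=\tfrac1{18}(2,1,1).
\]
The system $Ma=y$ is
\[
y_{4,3}=-\frac{a_4}{48},\qquad y_{4,2}=\frac{-12a_2+3a_3+a_4}{160},\qquad y_{3,2}=\frac{-12a_2+a_3+3a_4}{160},
\]
and it has a unique solution. Since $L_{4,4}\,a=\frac{11}{12}a_4$, formula \eqref{eq:formula} becomes
\[
\ATT(4,4)=\PP(4,4)+44\,y_{4,3}.
\]
Suppose that children have no effect, that $b_s=0$, and that $a_2=a_3=a_4=1$. The uncorrected estimand is $\PP(4,4)=11/12$, which is pure selection. The donor means are $m_2=(\frac12,\frac34,\frac34)$ and $m_3=(\frac13,\frac23,\frac12)$. Hence $y_{4,3}=-1/48$, and the corrected formula returns zero. The multiplier $44$ also shows how strongly a minimal design can amplify sampling error.

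\section{Conclusion}\label{sec:con}

The assumptions behind pseudo-panel event studies contain more information than the usual estimand uses. This information identifies treatment effects under stable selection on unobservables, and Theorem~\ref{thm:generic} states how rich that selection can be. The price is a heavier reliance on parallel trends, because a true difference in pre-birth trends between cohorts would be read as selection. I therefore suggest reporting the corrected estimate next to the uncorrected one and the bounds of Proposition~\ref{prop:sharp}. The results here are theoretical. Finite-sample performance, inference near a failure of the rank condition, and anticipation effects remain to be studied.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Botosaru, I. and F. H. Gutierrez (2018). Difference-in-differences when the treatment status is observed in only one period. \emph{Journal of Applied Econometrics} 33, 73--90.

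Callaway, B. and E. S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.

Cross, P. J. and C. F. Manski (2002). Regressions, short and long. \emph{Econometrica} 70, 357--368.

de Chaisemartin, C. and X. D'Haultf{\oe}uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85, 999--1028.

Deaton, A. (1985). Panel data from time series of cross-sections. \emph{Journal of Econometrics} 30, 109--126.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Fan, Y. and C. A. Manzanares (2017). Partial identification of average treatment effects on the treated through difference-in-differences. \emph{Econometric Reviews} 36, 1057--1080.

Golub, G. H. and V. Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM Journal on Numerical Analysis} 10, 413--432.

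Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Kim, D. (2026). Pseudo-panel event studies: Econometric foundations for credible applications. arXiv:2610.16754.

Kleven, H. (2026). The geography of child penalties and gender norms: A pseudo-event study approach. First circulated as NBER Working Paper 30176.

Kleven, H., C. Landais and G. Leite-Mariante (2025). The child penalty atlas. \emph{Review of Economic Studies} 92.

Kleven, H., C. Landais and J. E. S{\o}gaard (2019). Children and gender inequality: Evidence from Denmark. \emph{American Economic Journal: Applied Economics} 11(4), 181--209.

Leventer, D. (2026). Identification of child penalties. arXiv:2602.07486.

Lov\'asz, L. (1989). Singular spaces of matrices and their application in combinatorics. \emph{Boletim da Sociedade Brasileira de Matem\'atica} 20, 87--99.

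Moffitt, R. (1993). Identification and estimation of dynamic models with a time series of repeated cross-sections. \emph{Journal of Econometrics} 59, 99--123.

Molinari, F. and M. Peski (2006). Generalization of a result on ``Regressions, short and long.'' \emph{Econometric Theory} 22, 159--163.
\par}

\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Appendix}\end{center}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:id} (Identification of ATT under Selection)}\label{app:id}

\begin{proof}
Assumption~\ref{a:pt} gives
\[
\E[Y_t(\infty)\mid G=f]=\E[Y_{f-1}(\infty)\mid G=f]+\E[Y_t(\infty)-Y_{f-1}(\infty)\mid G>t].
\]
Every term on the right concerns a pre-birth date, so Assumption~\ref{a:na} replaces the potential outcomes by realized ones. Hence $\ATT(f,t)=\theta_{f,t}(\mu)$, with $\theta$ as in \eqref{eq:did}. The same two assumptions give \eqref{eq:pre}.

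Averaging Assumption~\ref{a:ss} over the donor pool gives $m_s=b_s+\bar a_s$, so
\[
\mu_{f,s}=m_s+a_f-\bar a_s,\qquad \mu_{f,s}-\mu_{f,s-1}=m_s-m_{s-1}+n_s(a).
\]
The first identity turns \eqref{eq:did} into $\PP(f,t)-L_{f,t}\,a$. The second turns \eqref{eq:pre} into $Ma=y$. Then $a-M^+y\in\ker M$, and \eqref{eq:rank} yields \eqref{eq:formula}.

For the converse, take $a'\in\ker M$ with $L_{f,t}\,a'\ne0$, and put $\mu^\varepsilon_{k,s}=\mu_{k,s}+\varepsilon(a'_k-\bar a'_s)$. This array satisfies \eqref{eq:add}, and it satisfies \eqref{eq:gamma} with $\Gamma=0$. It satisfies \eqref{eq:pre} because $Ma'=0$. At an interior population, the finitely many strict inequalities in \eqref{eq:trim} persist for small $|\varepsilon|$. The others have $q_J(x)\in\{0,S_s(x)\}$ and are trivial or follow from \eqref{eq:add}. Proposition~\ref{prop:sharp}, whose proof uses only the first paragraph above, then gives a population that satisfies Assumptions~\ref{a:pt}--\ref{a:ss}, generates the same waves, and has effect $\ATT(f,t)-\varepsilon L_{f,t}\,a'$.
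\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic} (Exact Conditions for Generic Identification)}\label{app:generic}

For a subspace $V\subseteq\R^\X$, let $V[B]$ consist of its elements that vanish outside $B$, and let $V|_{B^c}$ be its restriction to $B^c$. Thus $\dim V=\dim V[B]+\dim V|_{B^c}$ and $i(B)=\dim W[B]$. Write $x_+=\max\{x,0\}$.

I use the matroid intersection theorem of Edmonds (1970) in the following form. Let the columns of a matrix $C$ and the rows of a matrix $A$ be indexed by a finite set $E$. The largest size of a subset of $E$ that indexes both independent columns of $C$ and independent rows of $A$ is
\begin{equation}\label{eq:edmonds}
\min_{I\subseteq E}\{\rank C_{\cdot,I}+\rank A_{E\setminus I,\cdot}\}.
\end{equation}
This number is also the rank of $C\operatorname{diag}(d)A$ for almost every $d$, a standard consequence (see Lov\'asz, 1989). Indeed, by the Cauchy--Binet formula each minor is a sum of distinct monomials in $d$, whose coefficients are products of a minor of $C$ and a minor of $A$ on the same subset of $E$.

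\begin{lemma}\label{lem:gen}
Fix subspaces $V,V'\subseteq\R^\X$.
\begin{enumerate}
\item[\textup{(a)}] For almost every $d\in\R^\X$, $\ \dim(dV\cap V')=\max_B\{\dim V[B]+\dim V'[B]-|B|\}$.
\item[\textup{(b)}] If $0\le c\le K$ and $\dim V'[B]=(|B|-c)_+$ for all $B$, this maximum is $(\dim V-c)_+$.
\item[\textup{(c)}] For every $B$ and almost all $p_0,\dots,p_j\in\R^\X$,
\[
\dim(p_0W+\dots+p_jW)|_{B^c}=\min_{B'\supseteq B}\{|B'|-|B|+(j+1)(r-i(B'))\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the columns of $A$ be a basis of $V$, and let $V'=\ker C$. When $d$ has no zero entry, the intersection has dimension $\dim V-\rank(C\operatorname{diag}(d)A)$. Apply \eqref{eq:edmonds} with $\rank C_{\cdot,B}=|B|-\dim V'[B]$ and $\rank A_{B^c,\cdot}=\dim V-\dim V[B]$.

(b) The maximand is $\dim V[B]-\min\{|B|,c\}\le(\dim V-c)_+$. Equality holds at $B=\emptyset$ or at $B=\X$.

(c) Take $E=B^c\times\{0,\dots,j\}$. Let $C$ consist of $j+1$ identity matrices side by side. Let $A$ be block diagonal, with each block a basis matrix of $W$ restricted to the rows in $B^c$. The first rank in \eqref{eq:edmonds} counts the cells that $I$ meets. Adding all copies of those cells to $I$ leaves it unchanged and cannot raise the second rank. So the minimum is attained at some $I=(B'\setminus B)\times\{0,\dots,j\}$ with $B'\supseteq B$, where the two ranks are $|B'|-|B|$ and $(j+1)(r-i(B'))$.
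\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Step 1: The bias on the kernel.} Let $a\in\ker M$. For $s=2,\dots,T$, the mean $\av{n_s(a)}_f$ has a common value $\gamma_s$ over $f>s$. The identity $q_fa_f+S_f\bar a_f=S_{f-1}\bar a_{f-1}$ gives $q_f(a_f-\bar a_{f-1})=S_fn_f(a)$. Also $\bar a_{f-1}-\bar a_t=\sum_{s=f}^tn_s(a)$. Therefore
\begin{equation}\label{eq:L}
L_{f,t}\,a=\frac{\Pr(G>f)}{\Pr(G=f)}\,\gamma_f+\sum_{s=f}^t\gamma_s.
\end{equation}
In particular, $L_{s,s}\,a\neq0$ if and only if $\gamma_s\ne0$.

If $r=K$, take $a_k=0$ for $k>f$, $a_f=S_{f-1}/q_f$, and $a_k=1$ for $k<f$. Then $n_f(a)=1$ and all other $n_s(a)$ vanish. So $Ma=0$ and $L_{f,t}\,a>0$ for all $t\ge f$, which proves the last claim. From now on $r\le K-1$.

\medskip\emph{Step 2: A backward recursion.} Number the cohorts backward. For $k=0,\dots,T-1$, group $k$ is cohort $T+1-k$, with $p_k=q_{T+1-k}$ and $\alpha_k=a_{T+1-k}$. Let $v_j=\bar a_{T-j}=\sum_{k\le j}p_k\alpha_k/\sum_{k\le j}p_k$. For $j=0,\dots,T-2$, put
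\[
h_j=\frac{p_{j+1}}{p_0+\dots+p_{j+1}},\qquad o_j=\frac{h_j}{1-h_j},\qquad \delta_j=\alpha_{j+1}-v_j.
\]
Then $n_{T-j}(a)=h_j\delta_j$ and
\begin{equation}\label{eq:v}
v_{j+1}=v_j+h_j\delta_j=\alpha_{j+1}-(1-h_j)\delta_j.
\end{equation}
Let $N_j$ be the space of functions with equal means in groups $0,\dots,j$, and let $N_j^0$ be the subspace on which these means are zero. Then $Ma=0$ if and only if $h_j\delta_j\in N_j$ for all $j$. In that case $\gamma_{T-j}=0$ if and only if $h_j\delta_j\in N_j^0$.

Let $U_j$ be the space of values of $v_j$ generated by $\alpha_0,\dots,\alpha_j\in W$ subject to $h_k\delta_k\in N_k$ for all $k<j$. Taking all $\alpha_k$ equal shows that $W\subseteq U_j$, and $U_0=W$. Define
\[
D_j=\{\delta\in U_j:h_j\delta\in N_j\},\qquad P_j=o_jW\cap U_j\cap N_j.
\]
Because $W\subseteq U_j$, the pairs $(\alpha_{j+1},\delta_j)$ compatible with the constraints through index $j$ fill $W\times D_j$. By \eqref{eq:v}, $U_{j+1}=W+(1-h_j)D_j$. Moreover,
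\begin{equation}\label{eq:P}
\delta\in D_j\ \text{ and }\ (1-h_j)\delta\in W\quad\Longleftrightarrow\quad h_j\delta\in P_j.
\end{equation}
To see this, note that $(1-h_j)\delta\in W$ is equivalent to $h_j\delta\in o_jW$. When it holds, $\delta$ and $h_j\delta$ differ by an element of $W$, so either both or neither lie in $U_j$. It follows that
\begin{equation}\label{eq:rec}
\dim U_{j+1}=r+\dim D_j-\dim P_j.
\end{equation}

\emph{Step 3: Generic tables.} Put $c_j=\min\{j,K-1\}$. Generically, for all $j$ and $B$,
\begin{equation}\label{eq:N}
\dim N_j[B]=(|B|-c_j)_+,\qquad \dim N_j^0[B]=(|B|-c_j-1)_+.
\end{equation}
Indeed, $N_j^0$ is the kernel of the $j+1$ free rows $p_0,\dots,p_j$. The space $N_j$ is the kernel of $j$ differences of probability vectors. These range over an open set of $j$-tuples of zero-sum vectors, and the zero-sum vectors have dimension $K-1$ and restrict onto $\R^B$ whenever $B\ne\X$. Since $p_0,\dots,p_j$ are free, it is also generic that
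\begin{equation}\label{eq:onto}
\text{if } i(B)>j, \text{ the means in groups } 0,\dots,j \text{ map } W[B] \text{ onto } \R^{j+1}.
\end{equation}

The spaces $U_j$, $N_j$ and $N_j^0$ depend only on $p_0,\dots,p_j$. Given these, $h_j$ and $o_j$ are diffeomorphic images of $p_{j+1}$. By Fubini's theorem, Lemma~\ref{lem:gen}(a) may therefore be applied with $d=h_j$ or $d=o_j$ to the finitely many pairs below, all of which are built from these spaces and the $W[B]$. The exceptional sets are semialgebraic, hence measurable. Fix a table outside all these null sets and those of Lemma~\ref{lem:gen}(c). By Lemma~\ref{lem:gen}(b) and \eqref{eq:N},
\begin{equation}\label{eq:D}
\dim D_j=(\dim U_j-c_j)_+,\qquad \dim(h_jU_j\cap N_j^0)=(\dim U_j-c_j-1)_+.
\end{equation}
Likewise, for $k<i(B)$ we have $c_k=k$ and $\dim(h_kW[B]\cap N_k)=i(B)-k$. Since $\dim N_k=K-k$,
\begin{equation}\label{eq:span}
h_kW[B]+N_k=\R^\X\qquad\text{for }k<i(B).
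\end{equation}

\emph{Step 4: The dimension of $P_j$.} Define
\[
\ell_j(B)=i(B)-|B|+\sum_{k=0}^{j-1}(i(B)-k)_+,\qquad \Lambda_j=\max_B\ell_j(B).
\]
Then $\Lambda_0=0$. The sequence $\ell_j(B)$ is nondecreasing in $j$, and it equals the maximand in \eqref{eq:def} exactly when $j\ge i(B)$. Hence $\Lambda_j$ is nondecreasing, and $\Lambda_j=\Lambda$ if and only if $j\ge\iota$. I claim that
\begin{equation}\label{eq:claim}
\dim P_j=\Lambda_{j+1}-\Lambda_j,\qquad\text{and}\qquad P_j\not\subseteq N_j^0\ \text{ if }P_j\ne\{0\}.
\end{equation}
The proof is by induction, so assume the claim at all smaller indices. By Lemma~\ref{lem:gen}(a),
\[
\dim P_j=\max_Be(B),\qquad e(B)=i(B)+\dim(U_j\cap N_j)[B]-|B|.
\]

First suppose $i(B)\le j$. Then $i(B)\le\min\{|B|,c_j\}$ because $r\le K-1$. So \eqref{eq:N} gives $e(B)\le0$, with equality at $B=\emptyset$. In this case $\ell_{j+1}(B)=\ell_j(B)$.

Now suppose $i(B)>j$, so that $j<r$. For $k<j$, we have $c_k=k$ and $\dim U_k\ge r>k$. Equations \eqref{eq:rec} and \eqref{eq:D} and the induction hypothesis give
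\begin{equation}\label{eq:u}
\dim U_j=(j+1)r-\tfrac12j(j-1)-\Lambda_j.
\end{equation}
The constraints that define $U_j$ do not restrict its values on $B^c$. To see this, start from arbitrary $\alpha_0,\dots,\alpha_j\in W$. For $k=0,\dots,j-1$ in turn, \eqref{eq:span} lets us add an element of $W[B]$ to $\alpha_{k+1}$ so that $h_k\delta_k\in N_k$. This disturbs neither the earlier constraints nor any value on $B^c$. Thus $U_j|_{B^c}$ has the same dimension as $(p_0W+\dots+p_jW)|_{B^c}$. Subtracting Lemma~\ref{lem:gen}(c) from \eqref{eq:u},
\begin{align*}
\dim U_j[B]&=|B|-\Lambda_j+\max_{B'\supseteq B}\big\{(j+1)\,i(B')-\tfrac12j(j-1)-|B'|\big\}\\
&=|B|-\Lambda_j+\max_{B'\supseteq B}\ell_j(B').
\end{align*}
Since $W[B]\subseteq U_j[B]$, property \eqref{eq:onto} shows that intersecting $U_j[B]$ with $N_j$ lowers its dimension by exactly $j$, and intersecting with $N_j^0$ lowers it by exactly $j+1$. Hence
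\[
e(B)=i(B)-j+\max_{B'\supseteq B}\ell_j(B')-\Lambda_j.
\]
Because $i(B)\le i(B')$, the maximum over pairs $B\subseteq B'$ is attained with $B=B'$, where the value is $\ell_{j+1}(B')-\Lambda_j$.

Combining the two cases,
\[
\dim P_j=\max\Big\{0,\ \max_{i(B)>j}\ell_{j+1}(B)-\Lambda_j\Big\}=\Lambda_{j+1}-\Lambda_j,
\]
where a maximum over no sets is $-\infty$. Now repeat the computation with $N_j^0$ in place of $N_j$. In the first case $e(B)$ stays nonpositive, and in the second it falls by one. So $\dim(P_j\cap N_j^0)=(\dim P_j-1)_+$, which completes the proof of \eqref{eq:claim}.

\medskip\emph{Step 5: $D_{T-2}=\{0\}$ if and only if \textup{(i)} and \textup{(ii)} hold.} If $T-2<r$, then \eqref{eq:D} and $W\subseteq U_{T-2}$ give $D_{T-2}\ne\{0\}$. Suppose $T-2\ge r$. The derivation of \eqref{eq:u} also applies at $j=r$, where $\Lambda_r=\Lambda$ and $c_r=r$. It gives $\dim D_r=\sum_{k=0}^r(r-c_k)-\Lambda$. For $j>r$, we have $P_{j-1}=\{0\}$, so $\dim D_j=(\dim D_{j-1}+r-c_j)_+$. These increments $r-c_j$ are nonpositive, and therefore
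\[
\dim D_{T-2}=\Big(r(T-1)-\Lambda-\sum_{j=1}^{T-2}c_j\Big)_+.
\]

\emph{Step 6: Sufficiency.} Assume (i) and (ii), and let $a\in\ker M$. Then $\delta_j\in D_j$ for all $j$, so $\delta_{T-2}=0$. Suppose $\delta_{j+1}=0$ for some $j\ge\iota$. Then $v_{j+1}=\alpha_{j+2}\in W$, and \eqref{eq:v} gives $(1-h_j)\delta_j\in W$. By \eqref{eq:P} and \eqref{eq:claim}, $h_j\delta_j\in P_j=\{0\}$. Downward induction yields $\delta_j=0$ for all $j\ge\iota$. Thus $\gamma_s=0$ for $s\le T-\iota$, and \eqref{eq:L} gives \eqref{eq:rank} whenever $t\le T-\iota$.

\medskip\emph{Step 7: Necessity.} Suppose (i) or (ii) fails, and set $j=T-2$. Then $D_j\ne\{0\}$, so by \eqref{eq:D} some $\delta\in D_j$ has $h_j\delta\notin N_j^0$. Choose $\alpha_0,\dots,\alpha_j$ that satisfy the earlier constraints and give $v_j=-\delta$, and set $\alpha_{j+1}=0$. This is an element of $\ker M$ with $\gamma_2\ne0$. So \eqref{eq:rank} fails at $f=t=2$.

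Finally, suppose (i) and (ii) hold and $\iota\ge1$. Set $j=\iota-1\le T-3$. By \eqref{eq:claim} there is $w\in W$ with $o_jw\in P_j\setminus N_j^0$. Put $\delta=w/(1-h_j)$. Then $h_j\delta=o_jw$, and $\delta\in D_j$ by \eqref{eq:P}. Again choose $v_j=-\delta$ and $\alpha_{j+1}=0$, so that $v_{j+1}=-w$. Setting $\alpha_k=-w$ for all $k\ge j+2$ makes $\delta_k=0$ for all $k>j$. This is an element of $\ker M$ with $\gamma_{T-j}\ne0$. So \eqref{eq:rank} fails at $f=t=T-\iota+1$, and (iii) is necessary.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cases} (Leading Cases)}

\begin{proof}
By Theorem~\ref{thm:id}, it suffices to check the conditions of Theorem~\ref{thm:generic}. Condition (ii) reads $\Lambda+\sum_{j=0}^{T-2}(c_j-r)\ge0$.

(b) If $r=K$, then $\Lambda>0$ and no effect is identified, in agreement with the claim. Let $r<K$. Condition (iii) with $H=T$ is $\Lambda=0$. Given this, (ii) and $c_j\le j$ force $T\ge2r+2$. If $K=2$, then $r=1$ and the sum equals $-1$, so $K\ge3$ is also necessary. Conversely, $\Lambda=0$ gives $K\ge r(r+3)/2$, which together with $K\ge3$ implies $K\ge2r+1$. The terms with $j\le2r$ then sum to zero, and any later terms are nonnegative.

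(a) For the constants, $r=1$ and $\Lambda=(2-K)_+$. Apply (b).

(c) Since $\iota\le r$, only (ii) needs checking. The case $K\ge2r+1$ was just covered. Let $r+2\le K\le2r$. The terms with $j\le r$ sum to $-r(r+1)/2$. There are at least $r$ further terms, each at least one. Also $\Lambda\ge r(r+3)/2-K$. The total is at least $2r-K\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt} (Asymptotic Normality)}

\begin{proof}
The entries of $\PP(f,t)$, $L_{f,t}$, $M$ and $y$ are rational functions of the moments, with denominators that are nonzero at $\eta$. The Moore--Penrose inverse of a smooth matrix function of locally constant rank is continuously differentiable (Golub and Pereyra, 1973). Hence $\Phi$ is continuously differentiable near $\eta$, and $\Phi(\eta)=\ATT(f,t)$ by Theorem~\ref{thm:id}. The central limit theorem and the delta method give the limit. The law of large numbers and the continuity of $D\Phi$ give consistency of the variance estimator.
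\end{proof}

\subsection{Proof of Proposition~\ref{prop:strata} (Unrestricted Selection across Strata)}

\begin{proof}
Within a stratum, Assumptions~\ref{a:pt}--\ref{a:ss} hold with $W$ equal to the constants. Arrays with all $a_f$ equal lie in the kernels of $M$ and of every $L_{f,t}$. So \eqref{eq:rank} holds for all $(f,t)$ whenever $\rank M=T-1$.

Consider first a generic table on three cells with no zero entry. Conditions (i) and (ii) hold and $\iota=0$, so Step~6 of Appendix~\ref{app:generic} shows that every element of $\ker M$ has all $\delta_j=0$. All its $a_f$ are then equal, and $\rank M=T-1$. Now add the other cells of the stratum, with the prescribed zeros and with their masses multiplied by $\varepsilon>0$. The values $\bar a_s(x)$ do not depend on $\varepsilon$, so $M$ converges to the three-cell matrix as $\varepsilon\to0$. Some minor of order $T-1$ is therefore a nonzero rational function of the free entries, and it is nonzero almost everywhere. Theorem~\ref{thm:id} identifies the effects within each stratum. Averaging them with the observed weights $\Pr(z(X)=z\mid F=f)$ gives $\ATT(f,t)$.
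\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp} (Sharp Identified Set)}

\begin{proof}
The true array $\mu$ satisfies \eqref{eq:add} by iterated expectations. It satisfies \eqref{eq:trim} because no subpopulation has a larger outcome total than the upper tail of the same mass. By the first paragraph of Appendix~\ref{app:id}, it satisfies \eqref{eq:pre}, and the array of effects is $\theta(\mu)$. So the identified set is contained in $\theta(\mathcal M)$.

Conversely, take $\mu\in\mathcal M$. The first step splits each donor distribution into cohort distributions with these means, using the stacked distributions of Cross and Manski (2002). Fix $s$ and $x$ with $S_s(x)>0$, and drop the cohorts with $q_f(x)=0$. Let $g(J)$ be the right side of \eqref{eq:trim}. It is a concave function of $q_J(x)$, so it is submodular, and $g(\emptyset)=0$. By \eqref{eq:trim} and \eqref{eq:add}, the vector $\xi_f=q_f(x)\mu_{f,s}(x)$ satisfies $\sum_{f\in J}\xi_f\le g(J)$ for all $J$, with equality for the full set. By Edmonds (1970), every such vector is a convex combination of the vectors
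\[
\xi_{f_k}=g(\{f_1,\dots,f_k\})-g(\{f_1,\dots,f_{k-1}\}),
\]
one for each ordering $f_1,f_2,\dots$ of the cohorts. Each of these is attained by giving the cohorts consecutive intervals of quantile ranks, of lengths $q_f(x)/S_s(x)$, from the top down. Mixing over orderings yields distributions $\nu_{f,s,x}$ with means $\mu_{f,s}(x)$ whose mixture, with weights $q_f(x)/S_s(x)$, is the observed donor distribution.

Now draw $(G,X)$ from its observed distribution, and set $F=G$ if $G\le T$ and $F=\infty$ otherwise. Given $(G,X)$, draw $Y_1,\dots,Y_T$ independently, from $\nu_{G,s,X}$ for $s<F$ and from the observed distribution of $Y_s$ given $(F,X)$ for $s\ge F$. This reproduces every wave. Put $Y_s(f)=Y_s$ for finite $f$. With $\lambda_s=\av{\mu_{T+1,s}}_{T+1}$, define
\[
Y_s(\infty)=
\begin{cases}
Y_s,&s<F,\\
Y_{F-1}+\lambda_s-\lambda_{F-1},&2\le F\le s,\\
\lambda_s,&F\le1.
\end{cases}
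\]
There is no anticipation, and \eqref{eq:gamma} holds. Every cohort has mean untreated trend $\lambda_s-\lambda_{s-1}$, by \eqref{eq:pre} before birth and by construction afterward. The array of effects in this population is $\theta(\mu)$.

Finally, $\mathcal M$ is the projection of a polyhedron in $(\mu,a,b)$. It is bounded, because \eqref{eq:trim} bounds each coordinate above and \eqref{eq:add} then bounds it below. Its image under the affine map $\theta$ is a bounded polytope.
\end{proof}

\end{document}
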